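# Sharp limits to the global acceleration of the Adam optimizer with a constant learning rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dereich, Jentzen, and Riekert proved that suitably tuned Adam converges near a nondegenerate minimizer with Polyak's accelerated rate, for every value of the second-moment parameter $\beta$. We study how much of this acceleration survives for arbitrary initial values, for deterministic, bias-corrected Adam with constant hyperparameters. On every positive definite diagonal quadratic problem with condition number $\chi$, the best global asymptotic rate $\varrho_*$ over all learning rates and momentum parameters satisfies
$$1-\varrho_*\asymp\frac1{\sqrt\chi+(1-\beta)\chi}$$
with universal constants. Thus, for fixed $\beta$, no tuning improves on the order $1/\chi$ of gradient descent, and the accelerated order is globally attainable on these problems exactly when $1-\beta=O(\chi^{-1/2})$. The lower bound on $\varrho_*$ comes from a nonlinear instability that occurs in dimension one, far inside the region of local stability. For non-diagonal Hessians in dimension $d$ we prove the same upper bound on $\varrho_*$, up to a factor $(1+\ln\min\{d,\chi,(1-\beta)^{-1}\})^8$ in $1-\varrho_*$.

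## 1 Introduction

The Adam optimizer of Kingma and Ba [12] combines momentum with componentwise adaptive learning rates and is a standard tool for training neural networks. A basic test for such a method is how its speed depends on the condition number $\chi$ of the Hessian at a minimizer. Polyak [16] showed that gradient descent (GD) attains the rate $(\chi-1)/(\chi+1)$ and that the momentum method attains the rate $(\sqrt\chi-1)/(\sqrt\chi+1)$. On quadratic problems both methods are linear, so these rates hold from every initial value.

Dereich, Jentzen, and Riekert [8, Theorem 1.2] proved that Adam also attains the accelerated rate, for every fixed second-moment parameter $\beta$, provided that it starts close enough to the minimizer. Their global results [8, Theorems 4.6 and 4.8] use much smaller learning rates and give rates within $O(1/\chi)$ of $1$. Since Adam is nonlinear even on quadratic problems, this leaves a gap of order $\sqrt\chi$ between the local and the global theory.

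We close this gap, up to universal constants, for the diagonal quadratic problems of [8, Theorem 4.6]. The answer depends on $\beta$, which has no influence on the local rate.

### 1.1 Global rate of convergence

Let $H\in\mathbb R^{d\times d}$ be symmetric and positive definite, with smallest eigenvalue $\kappa$, largest eigenvalue $\mathcal K$, and condition number $\chi=\mathcal K/\kappa$. Let $\alpha,\beta\in[0,1)$ and $\gamma,\varepsilon\in(0,\infty)$. Adam for the objective function $\theta\mapsto\frac12\langle\theta,H\theta\rangle$ starts from $\Theta_0=\theta$ and $\mathbf m_0=\mathbb M_0=0$ and iterates
$$
\begin{aligned}
\mathbf m_n&=\alpha\mathbf m_{n-1}+(1-\alpha)H\Theta_{n-1},&
\mathbb M_n&=\beta\mathbb M_{n-1}+(1-\beta)(H\Theta_{n-1})^2,\\
\Theta_n&=\Theta_{n-1}-\Gamma_n\mathbf m_n,&
\Gamma_n&=\frac{\gamma(1-\alpha^n)^{-1}}{\varepsilon+\sqrt{\mathbb M_n/(1-\beta^n)}}.
\end{aligned}\tag{1.1}
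$$
Operations on vectors are componentwise. We write $\Theta_n^\theta$ to display the initial value.

**Definition 1.1** (Global rate). We set
$$\varrho(H,\alpha,\beta,\gamma,\varepsilon)=\sup_{R>0}\ \limsup_{n\to\infty}\ \sup_{\|\theta\|\le R}\|\Theta_n^\theta\|^{1/n},\qquad
\varrho_*(H,\beta,\varepsilon)=\inf_{\alpha\in[0,1),\ \gamma>0}\varrho(H,\alpha,\beta,\gamma,\varepsilon).$$

Replacing the supremum over $R$ by an infimum gives the local rate that is estimated in [8, Corollary 4.11]. In $\varrho_*$ the tuning may use full knowledge of $H$.

### 1.2 Main result: The best global convergence speed of Adam

**Theorem 1.2** (Best global rate). *There is a universal constant $C\in(0,\infty)$ such that the following holds for all $d\in\mathbb N$, all symmetric positive definite $H\in\mathbb R^{d\times d}$ with condition number $\chi$, all $\beta\in[0,1)$, and all $\varepsilon>0$. Put*
$$\mathcal N=\sqrt\chi+(1-\beta)\chi,\qquad \ell=1+\ln\min\{d,\chi,(1-\beta)^{-1}\}.$$

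*(i) If $H$ is diagonal, then $\varrho_*(H,\beta,\varepsilon)\ge1-C/\mathcal N$.*

*(ii) If $H$ is diagonal, then $\varrho_*(H,\beta,\varepsilon)\le1-1/(C\mathcal N)$.*

*(iii) For arbitrary $H$ we have $\varrho_*(H,\beta,\varepsilon)\le1-1/(C\ell^8\mathcal N)$.*

Item (i) is Corollary 4.5, and items (ii) and (iii) are Corollary 4.6. Together they determine the order of the worst case over all quadratic problems with condition number $\chi$ in every fixed dimension $d\ge2$.

Item (i) shows that the acceleration in [8, Theorem 1.2] cannot be made global by any choice of $\alpha$ and $\gamma$, even on a two-dimensional quadratic problem. To keep the accelerated order, the memory $(1-\beta)^{-1}$ of the second moment must be at least of order $\sqrt\chi$.

Two results on the stability of Adam lie behind Theorem 1.2. Their constants $C_0$ and $c_0$ are universal.

* **Non-convergence (Theorem 4.3).** Let $d=1$ and $H=\lambda$. If $1-\alpha\le(1-\beta)/C_0$ and $\gamma\lambda/\varepsilon\ge C_0(1-\beta)$, then Adam fails to converge to the minimizer from *every* sufficiently large initial value. By comparison, the minimizer is locally stable whenever $\gamma\lambda/\varepsilon<2(1+\alpha)/(1-\alpha)$.
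* **Global convergence (Theorem 4.4).** Let $H$ be arbitrary and $\alpha^2\le\beta$. If
$$\frac{\gamma\mathcal K}\varepsilon\le\frac{c_0}{(1-\alpha)\,(1+\ln\min\{d,(1-\alpha)^{-1}\})^{8}},\tag{1.2}$$
then Adam converges from every initial value. Up to the constant and the logarithm, (1.2) is the local stability bound.

All rates in this article are asymptotic, and we make no claim about learning rate schedules. We do not compute the universal constants, and we do not know whether a logarithmic factor is needed in (iii) and (1.2).

### 1.3 Literature review

Local exponential convergence of a variant of Adam was proved by Bock and Weiß [4], and the accelerated local rate is due to [8]. For the linear stability threshold see also Cohen et al. [7].

The global results of [8] rest on an energy estimate of Barakat and Bianchi [1]. In the form of [8, Lemma 4.2], it requires $\alpha^2<\beta$ and $\gamma\mathcal K/\varepsilon<\alpha$, and it also covers non-quadratic objectives. On quadratic problems, (1.2) enlarges this range by a factor of order $(1-\alpha)^{-1}$, up to the logarithm. Energy estimates for continuous-time Adam, under a condition relating the two memory parameters, appear in [2, 3]. Ma, Wu, and E [15] observed numerically that the relation between these parameters separates regimes of oscillations, spikes, and divergence.

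Cycles of period two on quadratic problems were found in [3, 5]. For RMSprop on quadratic problems, local and global stability have the same threshold; see Loh et al. [14] and the references therein. Theorem 4.3 shows that with momentum the two thresholds can differ by an arbitrarily large factor.

The closest work besides [8] is that of Fong and Yang [9], who study Adam without bias correction. For $\alpha^2<\beta$ they construct a Lyapunov function on rank-one quadratic problems that certifies contraction below an explicit fraction of the stability threshold. The one-dimensional case of Theorem 4.4, and hence item (ii) of Theorem 1.2, is close to their estimate. The main contributions here are items (i) and (iii).

Fong and Yang also use a potential with a cubic term in the second moment, as we do in Section 2, but their purpose is to control Adam above the stability threshold. In addition, for $\varepsilon=0$, $\alpha\ge\sqrt2-1$, and $\beta\le\alpha^2$, they exhibit cycles of period four along which the iteration with frozen learning rate is stable. Theorem 4.3 instead concerns $\varepsilon>0$, the standard initialization, and all large initial values. It reaches learning rates that are an arbitrarily small fraction of the local threshold, which is the range needed for item (i).

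Finally, the momentum method itself can fail to converge under Polyak's tuning [13], and it does not accelerate globally on the class of smooth strongly convex functions [10]. Those results need non-quadratic objectives. Here the objective is quadratic and the obstruction is created by the adaptivity.

### 1.4 Structure of this article

Section 2 establishes an energy barrier for a scalar recursion. Section 3 proves stability for momentum methods with an abstract class of componentwise learning rates. These two sections are independent. Section 4 applies both to Adam and proves Theorem 1.2.

### 1.5 Notation

Throughout we write
$$a=1-\alpha,\qquad b=1-\beta,\qquad h=\gamma/\varepsilon.$$
Products, powers, absolute values, minima, and inequalities of vectors are componentwise. For $w\in\mathbb R^d$ we write $\langle w\rangle$ for the sum of its components, so that $\langle wz\rangle=\langle w,z\rangle$. The symbol $\|\cdot\|$ denotes the Euclidean norm and the associated operator norm. The letter $C$ denotes universal constants that may change from line to line.

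We use the following standard fact [11, Lemma 5.6.10]: if $\rho$ exceeds the spectral radius of a square matrix, then the matrix has operator norm less than $\rho$ with respect to a suitable vector norm.

## 2 Analysis of a scalar recursion with short second-moment memory

In one dimension, the lag of the second moment behind the squared gradient feeds energy into the iteration. In this section we show that, at a certain energy level, this gain exceeds the friction of the momentum method.

**Setting 2.1.** Let $B\ge2$, $b\in(0,1]$, $a\in(0,b/B^2]$, $\zeta\in(0,1]$, and $s=Bab$. Let $x_n,p_n\in\mathbb R$, $r_n\in[0,\infty)$, and $\omega_n\in[1-a,1+a]$, $n\in\mathbb N_0$, satisfy for all $n\in\mathbb N$ that
$$p_n=\alpha p_{n-1}+x_{n-1},\qquad r_n^2=\beta r_{n-1}^2+bx_{n-1}^2,\qquad(\zeta+r_n)(x_n-x_{n-1})=-s\omega_np_n.\tag{2.1}$$
Define the energy, the gain, and the lag by
$$
\begin{aligned}
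W_n&=\alpha sp_np_{n+1}+(\zeta+r_{n+1})x_n^2-\tfrac13r_{n+1}^3,\\
\mathcal G_n&=(r_{n+1}-r_n)x_n^2-\tfrac13(r_{n+1}^3-r_n^3),\\
\eta_n&=\bigl||x_n|-r_n\bigr|.
\end{aligned}
$$

In this setting $\alpha\ge3/4$ and $s\le b/B$.

### 2.1 A cubic energy

**Lemma 2.2.** *In Setting 2.1 the following holds for all $n\in\mathbb N$.*

*(i) We have $\eta_n^3\le6\mathcal G_n/b$ and $(r_{n+1}^{3/2}-r_n^{3/2})^2\le7b\,\mathcal G_n$.*

*(ii) If $W_n\le2$, then $sp_n^2+sp_{n+1}^2+x_n^2+r_n^2\le C(1+\eta_n^3)$.*

*(iii) If $W_n\le2$, then $W_n-W_{n-1}\ge(1-CB^{-2})\mathcal G_n-Ca$.*

*Proof of Lemma 2.2.* Write $x=|x_n|$, $r=r_n$, $r'=r_{n+1}$, and $\eta=\eta_n$. The number $r'$ lies between $r$ and $x$. Substituting $x^2=r^2+(r'^2-r^2)/b$ gives
$$\mathcal G_n=(r'-r)^2\Bigl[\frac{r+r'}b-\frac{2r+r'}3\Bigr]\ge\frac{(r'-r)^2(r+r')}{3b}.$$
The second inequality in (i) follows because $(r'^{3/2}-r^{3/2})^2\le\frac94(r+r')(r'-r)^2$. The first is trivial if $r+r'=0$. Otherwise we use $r+r'\le2(r+x)$ to get
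$$(r'-r)^2(r+r')=\frac{b^2(x^2-r^2)^2}{r+r'}\ge\frac{b^2\eta^2(x+r)}2\ge\frac{b^2\eta^3}2 .$$
This proves (i).

Since $|r'-x|\le\eta$, Young's inequality gives
$$r'x^2-\tfrac13r'^3=\tfrac23x^3-\tfrac13(r'-x)^2(r'+2x)\ge\tfrac12x^3-C\eta^3.$$
Moreover, $\alpha p_np_{n+1}=(p_{n+1}-x_n/2)^2-x^2/4$ and $sx^2\le1+x^3$. Hence $W_n\le2$ implies
$$s(p_{n+1}-x_n/2)^2+\tfrac14x^3\le3+C\eta^3.$$
Together with $r\le x+\eta$ and $\alpha p_n=p_{n+1}-x_n$, this proves (ii).

Next multiply the last equation in (2.1) by
$$x_n+x_{n-1}=\alpha(p_{n+1}-p_{n-1})+a(p_n+p_{n+1}).$$
Rearranging yields the identity
$$W_n-W_{n-1}=\mathcal G_n-asp_n(p_n+p_{n+1})-s(\omega_n-1)p_n(x_n+x_{n-1}).$$
We have $sx_{n-1}^2\le bx_{n-1}^2\le r_n^2$. So the last two terms are bounded in modulus by $Ca(sp_n^2+sp_{n+1}^2+x_n^2+r_n^2)$. If $W_n\le2$, then (i) and (ii) bound this by $Ca(1+\mathcal G_n/b)$. Since $a/b\le B^{-2}$, item (iii) follows. ∎

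### 2.2 An energy barrier

**Proposition 2.3.** *There is a universal constant $B_0\ge2$ such that, in Setting 2.1 with $B=B_0$, the condition $W_0>2$ implies*
$$\inf_{n}W_n\ge1\qquad\text{and}\qquad\limsup_{n\to\infty}|x_n|\ge\tfrac12.$$

*Proof of Proposition 2.3.* Suppose that the first assertion has counterexamples along a sequence $B\to\infty$. In Steps 1–3, limits and $o(1)$ terms refer to this sequence, and we pass to subsequences freely. Put $T=\lceil s^{-1/2}\rceil$. Then
$$s\to0,\qquad T\sqrt s\to1,\qquad aT\le2B^{-3/2},\qquad abT^2\le4/B.\tag{2.2}$$

*Step 1: A block with little gain.* Let $n_2$ be the first index with $W_{n_2}<1$, and let $n_1$ be the last index before $n_2$ with $W_{n_1}>2$. For large $B$, summing Lemma 2.2(iii) gives
$$1+\tfrac12\sum_{n_1<n\le n_2}\mathcal G_n\le Ca(n_2-n_1).$$
The gains are nonnegative. By (2.2), we therefore have $n_2-n_1\ge4T$ for large $B$. Thus $\{n_1+1,\dots,n_2-1\}$ contains at least $(n_2-n_1)/(2T)$ disjoint blocks of $T$ consecutive integers. One such block $I$ satisfies
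$$\sum_{n\in I}\mathcal G_n\le CaT,\qquad 1\le W_n\le2\quad(n\in I).$$

*Step 2: On $I$ the modulus of $x_n$ is nearly constant on average.* Lemma 2.2(i), the Cauchy–Schwarz inequality, and (2.2) show that
$$\frac1T\sum_{n\in I}\eta_n^3\le\frac{Ca}b\to0,\qquad\Bigl(\sum_{n\in I}|r_{n+1}^{3/2}-r_n^{3/2}|\Bigr)^2\le CabT^2\to0 .$$
Choose $n_*\in I$ with $\eta_{n_*}\to0$, and put $y_n=\sqrt s\,p_n$. By Lemma 2.2(ii), $r_{n_*}$ and $y_{n_*}$ are bounded. Hence there is $\bar r\in[0,\infty)$ with
$$\max_{n\in I}\bigl(|r_n-\bar r|+|r_{n+1}-\bar r|\bigr)\to0,\qquad\frac1T\sum_{n\in I}\bigl||x_n|-\bar r\bigr|\to0.\tag{2.3}$$
The relation $y_{n+1}-y_n=\sqrt s\,x_n-ay_n$ gives
$$\max_I|y_n|\le|y_{n_*}|+\sqrt s\sum_I|x_n|+aT\max_I|y_n|.$$
So $\max_I|y_n|$ is bounded. Uniformly for $k\le n$ in $I$ we obtain
$$y_n-y_k=\sqrt s\sum_{i=k}^{n-1}x_i+o(1),\qquad|y_n-y_k|\le\bar r\,\frac{n-k}T+o(1).\tag{2.4}$$

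*Step 3: The contradiction.* We first show that $\max_I|y_n|\to0$. Otherwise (2.4) provides a fixed $\nu>0$ and sub-blocks $I'\subseteq I$ of at least $\nu T$ indices on which $y_n$ has constant sign and $|y_n|\ge\nu$. By (2.1),
$$x_n-x_{n-1}=-\frac{\sqrt s\,\omega_ny_n}{\zeta+r_n}.\tag{2.5}$$
Thus $x_n$ is monotone on $I'$, with increments of modulus at least $\nu'/T$ for a fixed $\nu'>0$. For any $t>0$, at most $2(2tT/\nu'+1)$ indices in $I'$ then satisfy $||x_n|-\bar r|\le t$. For $t=\nu\nu'/8$ this contradicts (2.3). Hence $\max_I|y_n|\to0$.

It follows that
$$1\le W_{n_*}=\alpha y_{n_*}(\alpha y_{n_*}+\sqrt s\,x_{n_*})+(\zeta+r_{n_*+1})x_{n_*}^2-\tfrac13r_{n_*+1}^3\le(1+\bar r)\bar r^2+o(1).$$
Therefore $\bar r>0$. Now (2.5) shows that the increments of $x_n$ on $I$ are uniformly $o(1/T)$, so $x_n=x_{n_*}+o(1)$ on $I$. By (2.4),
$$|y_{\max I}-y_{\min I}|\to\bar r>0.$$
This contradicts $\max_I|y_n|\to0$. The first assertion therefore holds for all sufficiently large $B$, and we fix one such value $B_0$.

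*Step 4: The amplitude.* Let $B=B_0$ and suppose that $\limsup_n|x_n|<1/2$. For large $n$ we then have $r_n\le1/2$ and $(\zeta+r_{n+1})x_n^2\le3/8$. Since $W_n\ge1$, it follows that $sp_np_{n+1}\ge1/2$. So $p_n$ eventually has constant sign and $\sum_n|p_n|=\infty$. By (2.1) this forces $|x_n|\to\infty$, a contradiction. ∎

## 3 Analysis of momentum with gradient-driven learning rates

A drop of the learning rate in one component removes energy if that component of the momentum keeps its sign, and injects energy otherwise. For Adam, the drop equals the squared gradient times an almost non-increasing factor. This is condition (A3) below.

We use (A3) to show that the injected energy is compensated wherever the gradient varies slowly in time. We then bound the rapid variation of the gradient by the dissipated energy.

**Setting 3.1.** Let $d,k,L\in\mathbb N$, $a\in(0,1)$, and $m=Lk^3$. Let $G\in\mathbb R^{d\times d}$ be symmetric and positive definite, put $\sigma=\|G\|$, and assume
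$$L\ge400,\qquad k\ge\ln\min\{d,1/a\},\qquad am\le1,\qquad\sigma\le m^{-5/2}.$$
Let $g_n,p_n,D_n,\delta_n\in\mathbb R^d$ and $u_n=D_np_n$ satisfy for all $n\in\mathbb N_0$ that
$$p_{n+1}=\alpha p_n+g_n,\qquad g_{n+1}=g_n-Gu_{n+1},\tag{3.1}$$
and assume the following.

* **(A1)** $0<D_n\le1$ and $0\le\delta_n\le1$.
* **(A2)** The vector $\tau_n=D_{n+1}-D_n+\delta_n$ satisfies $|\tau_n|\le\frac32a\min\{D_n,D_{n+1}\}$.
* **(A3)** $\delta_lg_i^2\le\frac{11}{10}\delta_ig_l^2$ whenever $0\le i\le l\le i+m$.

Put $\bar p_n=\alpha p_n+g_n/2=p_{n+1}-g_n/2$ and
$$
\begin{gathered}
V_n=\langle g_n,G^{-1}g_n\rangle,\qquad P_n=\langle D_np_n^2\rangle,\qquad Q_n=\langle\delta_ng_n^2\rangle,\qquad R_n=\langle\delta_n\bar p_n^2\rangle,\\
F_n=aP_n+Q_n+R_n,\qquad Z_n=\langle\delta_n(g_n-g_{n-1})^2\rangle,\qquad\nu_n=a+\max_j\delta_{n,j}.
\end{gathered}
$$

In this section a sum without limits runs over $m\le n\le N$, where $N\ge m$ is arbitrary. The symbol $O(1)$ denotes a quantity that is bounded in $N$ but may depend on all other data. The constants $C$ are universal and, in particular, independent of $L$. We will use that $a,\sigma\le1/400$, $\nu_n\le2$, and $\|u_n\|^2\le P_n$.

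### 3.1 Elementary estimates

**Lemma 3.2.** *In Setting 3.1 let $n\in\mathbb N_0$ and $0\le i\le l\le i+m$. Then*

*(i) $\langle\delta_lg_i^2\rangle\le2(Q_i+Q_l)$,*

*(ii) $D_l\le5D_i$ and $\langle D_{n+1}g_n^2\rangle\le C(P_n+P_{n+1})$, and*

*(iii) the vector $e_n=u_{n+1}-u_n-D_{n+1}g_n$ satisfies $\|e_n\|^2\le C\nu_nF_n$.*

*Proof of Lemma 3.2.* In a component with $|g_i|\le|g_l|$ we have $\delta_lg_i^2\le\delta_lg_l^2$. In any other component, (A3) gives $\delta_lg_i^2\le\frac{11}{10}\delta_ig_i^2$. This proves (i).

By (A2), $D_l\le(1+\frac32a)^mD_i\le5D_i$. Together with $g_n=p_{n+1}-\alpha p_n$ this proves (ii).

Finally,
$$e_n=(\alpha D_{n+1}-D_n)p_n=(\alpha\tau_n-aD_n)p_n-\delta_n(\bar p_n-g_n/2).$$
Hence $\|e_n\|^2\le Ca^2P_n+C(\max_j\delta_{n,j})(Q_n+R_n)$, which proves (iii). ∎

### 3.2 Energy estimates

**Lemma 3.3.** *In Setting 3.1 we have $V_{N+1}+\sum F_n\le C\sum Z_n+O(1)$.*

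*Proof of Lemma 3.3.* By (3.1), $V_n-V_{n-1}=-\langle u_n,g_n+g_{n-1}\rangle$ and
$$\tfrac{1+\alpha}2(g_n+g_{n-1})=\alpha(p_{n+1}-p_{n-1})+(1-\alpha^2)p_n-\tfrac a2Gu_n .$$
Hence $E_n=\frac{1+\alpha}2V_n+\alpha\langle D_np_np_{n+1}\rangle$ satisfies
$$E_{n+1}-E_n=-(1-\alpha^2)P_{n+1}+\tfrac a2\langle u_{n+1},Gu_{n+1}\rangle+\alpha\langle(\tau_n-\delta_n)p_np_{n+1}\rangle.$$
We use $\alpha p_np_{n+1}=\bar p_n^2-g_n^2/4$ for the term with $\delta_n$, and (A2) for the term with $\tau_n$. Since $1+\alpha-\sigma/2\ge7/4$, this gives
$$E_{n+1}-E_n\le-\tfrac74aP_{n+1}+\tfrac34a(P_n+P_{n+1})-R_n+\tfrac14Q_n .$$
Moreover, $\|g_n\|^2\le\sigma V_n$ implies
$$E_n=\tfrac{1+\alpha}2V_n+\alpha^2P_n+\alpha\langle u_n,g_n\rangle\ge\tfrac{1+\alpha}2V_n-\tfrac14\|g_n\|^2\ge\tfrac14V_n.$$
Summation therefore yields
$$V_{N+1}+a\sum P_n+4\sum R_n\le\sum Q_n+O(1).\tag{3.2}$$

We next claim that for $n\ge2$,
$$Q_n\le R_n+R_{n-2}+800(Z_n+Z_{n-1}).\tag{3.3}$$
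It suffices to prove this for the contribution of a single component. We distinguish three cases.

1. Suppose that $|g_n-g_{n-1}|\ge|g_n|/20$. Then $Q_n\le400Z_n$.
2. Suppose that case 1 fails and $|g_{n-1}-g_{n-2}|\ge|g_n|/20$. Then $|g_{n-1}|\ge0.95|g_n|>0$, so (A3) gives $\delta_n\le2\delta_{n-1}$. Hence $Q_n\le800Z_{n-1}$.
3. Otherwise $g_{n-1}/g_n$ and $g_{n-2}/g_n$ lie in $[0.9,1.1]$, and (A3) gives $\delta_n\le\frac32\delta_{n-2}$. The number
$$\bar p_n-\alpha^2\bar p_{n-2}=\tfrac12g_n+\alpha g_{n-1}+\tfrac12\alpha^2g_{n-2}$$
has modulus at least $1.8|g_n|$. Thus $g_n^2\le\frac23(\bar p_n^2+\bar p_{n-2}^2)$, and so $Q_n\le R_n+R_{n-2}$.

This proves (3.3). Add $\frac12\sum Q_n$ to both sides of (3.2). By (3.3), the resulting right-hand side is at most $3\sum R_n+C\sum Z_n+O(1)$, and the assertion follows. ∎

For $n\in\mathbb N$ we introduce a second energy
$$Y_n=\langle u_n,Gu_n\rangle+\langle D_ng_{n-1}g_n\rangle.$$

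**Lemma 3.4.** *In Setting 3.1 we have*
$$\|D_ng_{n-1}\|^2+\|Gu_n\|^2\le2Y_n\le C(P_{n-1}+P_n)\qquad(n\in\mathbb N)\tag{3.4}$$
*and*
$$\sum\nu_nY_n\le C\min\{d,1/a\}^2\sum F_n+O(1).\tag{3.5}$$

*Proof of Lemma 3.4.* We have
$$Y_n=\langle u_n,Gu_n\rangle+\langle D_ng_{n-1}^2\rangle-\langle D_ng_{n-1},Gu_n\rangle$$
and
$$2|\langle D_ng_{n-1},Gu_n\rangle|\le\|D_ng_{n-1}\|^2+\|Gu_n\|^2\le\langle D_ng_{n-1}^2\rangle+\langle u_n,Gu_n\rangle.$$
With Lemma 3.2(ii) this proves (3.4).

Put $S=\sum\nu_nY_n$ and $\mathcal F=\sum F_n$. By (3.4),
$$a\sum Y_n\le C\mathcal F+O(1).\tag{3.6}$$
In particular $S\le Ca^{-1}\mathcal F+O(1)$. It remains to show that $S\le Cd^2\mathcal F+O(1)$.

Using $G(u_n+u_{n+1})=g_{n-1}-g_{n+1}$, we compute
$$Y_{n+1}-Y_n=\langle G(u_n+u_{n+1}),e_n\rangle+\langle(\tau_n-\delta_n)g_{n-1}g_n\rangle.$$
By (A2) and Lemma 3.2(i)–(ii), the last term has modulus at most $C(F_{n-1}+F_n+F_{n+1})$. Since $D_{n+1}\le5D_n$ and $g_n=g_{n-1}-Gu_n$, the bound (3.4) gives
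$$\|Gu_{n+1}\|\le\|Gu_n\|+\|D_{n+1}g_n\|+\|e_n\|\le C\sqrt{Y_n}+\|e_n\|.$$
Lemma 3.2(iii) now implies
$$|Y_{n+1}-Y_n|\le C\bigl(\sqrt{\nu_nY_nF_n}+F_{n-1}+F_n+F_{n+1}\bigr).$$

On the other hand, $\nu_n\le\langle D_n\rangle-\langle D_{n+1}\rangle+3ad$ and $0\le\langle D_n\rangle\le d$. Summation by parts, (3.6), and the Cauchy–Schwarz inequality yield
$$S\le d\sum_{n=m}^{N-1}|Y_{n+1}-Y_n|+Cd\mathcal F+O(1)\le Cd\bigl(\sqrt{S\mathcal F}+\mathcal F\bigr)+O(1).$$
The right-hand side is at most $\frac12S+Cd^2\mathcal F+O(1)$, which proves (3.5). ∎

### 3.3 Polynomial approximation in time

**Lemma 3.5.** *Let $q,m\in\mathbb N$ satisfy $m\ge8q^2$, let $n\in\mathbb Z$, and let $\pi$ be a real polynomial of degree at most $q$. Then*
$$(\pi(n)-\pi(n-1))^2\le128\,q^6m^{-3}\sum_{i=n-m}^n\pi(i)^2.$$

*Proof of Lemma 3.5.* Let $M=\max_{[n-m,n]}|\pi|$. Markov's inequality [6, Section 5.1] states that $|\pi'|\le2q^2M/m$ on $[n-m,n]$. Thus $|\pi|\ge M/2$ on a subinterval of length $m/(4q^2)\ge2$. This subinterval contains at least $m/(8q^2)$ integers, so $M^2\le32q^2m^{-1}\sum_{i=n-m}^n\pi(i)^2$. Combining this with $|\pi(n)-\pi(n-1)|\le2q^2M/m$ proves the claim. ∎

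**Lemma 3.6.** *In Setting 3.1 we have $\sum Z_n\le CL^{-2}\sum F_n+O(1)$.*

*Proof of Lemma 3.6.* Fix $n\ge m$, and put $I=\{n-m,\dots,n\}$ and $\Phi_n=\sum_{i\in I}F_i$. For $y\colon I\to\mathbb R^d$ let $\|y\|_I^2=\sum_{i\in I}\|y_i\|^2$.

*Step 1: Freezing the learning rate.* For $n-m<i<n$, (3.1) gives
$$g_{i+1}-2g_i+g_{i-1}=-G(D_ng_i+w_i),\qquad w_i=e_i+\sum_{l=i+1}^{n-1}(\delta_l-\tau_l)g_i.\tag{3.7}$$
Set $w_{n-m}=w_n=0$. By (A1), (A2), and Lemma 3.2(ii),
$$\sum_{l=i+1}^{n-1}\delta_l\le1+\tfrac32am\le3,\qquad\sum_{l=i+1}^{n-1}|\tau_l|\le CamD_{i+1}.$$
Lemma 3.2 and $am\le1$ therefore give
$$\|w_i\|^2\le C\Bigl(F_i+\sum_{l=i+1}^{n-1}\langle\delta_lg_i^2\rangle+a^2m^2\langle D_{i+1}g_i^2\rangle\Bigr)\le C\bigl(\Phi_n+mF_i+mF_{i+1}\bigr).$$
Consequently,
$$\|w\|_I^2\le Cm\Phi_n.\tag{3.8}$$

*Step 2: The approximating polynomial.* Define an operator on sequences on $I$ by
$$(Jy)_i=\sum_{l=i+1}^{n-1}(l-i)y_l.$$
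Then $Jy$ is the unique sequence that vanishes at $n-1$ and $n$ and has second difference $y_i$ at every interior point $i$ of $I$. In particular, $J$ maps polynomials in $i$ to polynomials and raises the degree by at most two. Its row and column sums are at most $m^2$, so $\|JG\|\le m^2\sigma\le m^{-1/2}$.

Let $\mathcal Sy=-JG(D_ny)$, so that $\|\mathcal S\|\le m^{-1/2}$. Let $\pi^0$ be the affine sequence that agrees with $g$ at $n-1$ and $n$. Then (3.7) reads
$$g=\pi^0+\mathcal Sg-JGw.$$
The sequence $\pi=\sum_{q=0}^{k+2}\mathcal S^q\pi^0$ is a vector-valued polynomial of degree at most $2k+5\le7k$. It agrees with $g$ at $n-1$ and $n$, and
$$g-\pi=(1-\mathcal S)^{-1}\bigl(\mathcal S^{k+3}\pi^0-JGw\bigr).$$
By (3.4), $\|D_n\pi^0\|_I^2\le Cm^3Y_n$. Together with (3.8) this yields
$$\|g-\pi\|_I^2\le C\bigl(m^{-k}Y_n+\Phi_n\bigr).\tag{3.9}$$

*Step 3: Summation.* Since $m\ge8(7k)^2$, Lemma 3.5 applies to each component of $\pi$. With Lemma 3.2(i) and (3.9) we obtain
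$$
\begin{aligned}
Z_n&\le Ck^6m^{-3}\Bigl(\sum_{i\in I}\langle\delta_ng_i^2\rangle+\nu_n\|g-\pi\|_I^2\Bigr)\\
&\le Ck^6m^{-3}\bigl(mQ_n+\Phi_n+m^{-k}\nu_nY_n\bigr).
\end{aligned}
$$
We have $\sum\Phi_n\le(m+1)\sum F_n+O(1)$ and $m^{-k}\le\exp(-2k)\le\min\{d,1/a\}^{-2}$. Hence (3.5) gives
$$\sum Z_n\le Ck^6m^{-2}\sum F_n+O(1).$$
Since $k^6m^{-2}=L^{-2}$, this is the assertion. ∎

### 3.4 Stability

**Proposition 3.7.** *There is a universal integer $L_0\ge400$ such that, in Setting 3.1 with $L=L_0$,*
$$\sup_n\|g_n\|<\infty\qquad\text{and}\qquad\sum_{n=0}^\infty P_n<\infty.$$

*Proof of Proposition 3.7.* Lemmas 3.3 and 3.6 give $V_{N+1}+\sum F_n\le CL^{-2}\sum F_n+O(1)$. Choose $L_0\ge400$ with $CL_0^{-2}\le1/2$. Then $V_{N+1}$ and $\sum F_n$ are bounded in $N$. ∎

## 4 Analysis of Adam

We now return to (1.1) and abbreviate $\varrho=\varrho(H,\alpha,\beta,\gamma,\varepsilon)$.

### 4.1 Restrictions inherited from the momentum method

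For an eigenvalue $\lambda$ of $H$, the momentum method with learning rate $h$ has the characteristic polynomial
$$t^2-(1+\alpha-ah\lambda)t+\alpha;\tag{4.1}$$
see [16] or [8, Lemma 3.2].

**Lemma 4.1.** *If $0<ah\lambda\le1$, then both roots of (4.1) have modulus in $[\alpha,\max\{\sqrt\alpha,1-h\lambda\}]$.*

*Proof of Lemma 4.1.* Non-real roots have modulus $\sqrt\alpha$. Real roots $t_-\le t_+$ have sum in $[0,2)$ and product $\alpha$, and they satisfy $(1-t_-)(1-t_+)=ah\lambda>0$. They therefore lie in $[0,1)$. Hence $t_-\ge t_-t_+=\alpha$ and $1-t_+=ah\lambda/(1-t_-)\ge h\lambda$. ∎

**Lemma 4.2.** *Let $d=1$ and $H=\lambda>0$.*

*(i) If $ah\lambda\ge8$, then $\varrho\ge1$.*

*(ii) If $ah\lambda\le1$, then $1-\varrho\le\min\{a,4h\lambda\}$.*

*Proof of Lemma 4.2.* Let $\theta>0$ and put $x_n=\lambda\Theta_n/\varepsilon$, $p_n=\mathbf m_n/(a\varepsilon)$, and $t_n=a\lambda\Gamma_n$. Then $p_0=0$, $p_1=x_0$, and for $n\in\mathbb N$,
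$$x_n=x_{n-1}-t_np_n,\qquad p_{n+1}=\alpha p_n+x_n=(1+\alpha-t_n)p_n-\alpha p_{n-1}.\tag{4.2}$$

For (i), suppose that $\sup_n|x_n|\le1$. The number $\mathbb M_n/(1-\beta^n)$ is a weighted average of past squared gradients and hence at most $\varepsilon^2$. So $t_n\ge4$, and induction in (4.2) gives $|p_{n+1}|\ge(3-2\alpha)|p_n|$. This contradicts $|p_n|\le1/a$. Thus for every $\theta>0$ there is an $n$ with $|x_n|>1$. By continuity, the first such $n$ tends to infinity as $\theta\to0$. Hence $\varrho\ge1$.

For (ii), we may assume that $x_n\to0$, since otherwise $\varrho\ge1$. Then $t_n\to ah\lambda$. If $\alpha>0$, the matrices in (4.2) that map $(p_n,p_{n-1})$ to $(p_{n+1},p_n)$ are invertible. By Lemma 4.1, their inverses converge to a matrix of spectral radius at most $1/\alpha$. Using a suitable norm we obtain
$$\liminf_{n\to\infty}\|(p_{n+1},p_n)\|^{1/n}\ge\alpha.$$
Since $p_n=(x_{n-1}-x_n)/t_n$, we conclude that $\varrho\ge\alpha$. For $\alpha=0$ this inequality is trivial.

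It remains to treat the case $4h\lambda<a$. Put $\hat p_n=ap_n/(1-\alpha^n)$, so that $\hat p_1=x_0$. Suppose that $0<\hat p_n\le2x_{n-1}$. Then
$$x_n\ge x_{n-1}-h\lambda\hat p_n\ge(1-2h\lambda)x_{n-1}\ge\tfrac{1+\alpha}2x_{n-1}.$$
The number $\hat p_{n+1}$ is a convex combination of $\hat p_n$ and $x_n$, with weight at most $\alpha$ on $\hat p_n$. Hence
$$0<\frac{\hat p_{n+1}}{x_n}\le1-\alpha+\frac{4\alpha}{1+\alpha}\le2.$$
By induction $x_n\ge(1-2h\lambda)^nx_0$, so $\varrho\ge1-2h\lambda$. ∎

### 4.2 Non-convergence inside the region of local stability

**Theorem 4.3** (Non-convergence). *There is a universal constant $C_0\ge1$ with the following property. Let $d=1$, $H=\lambda>0$, $\alpha,\beta\in[0,1)$, and $\gamma,\varepsilon>0$ satisfy*
$$1-\alpha\le\frac{1-\beta}{C_0}\qquad\text{and}\qquad\frac{\gamma\lambda}\varepsilon\ge C_0(1-\beta).$$
*Then for all sufficiently large $|\theta|$,*
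$$\limsup_{n\to\infty}|\Theta_n^\theta|\ge\frac\gamma{C_0(1-\beta)}.$$

*Proof of Theorem 4.3.* Let $C_0=B_0^2$ and $A=\gamma/(B_0b)$. Put
$$x_n=\frac{\Theta_n}A,\qquad p_n=\frac{\mathbf m_n}{a\lambda A},\qquad r_n=\frac{\sqrt{\mathbb M_n}}{\lambda A},\qquad\zeta=\frac\varepsilon{\lambda A}=\frac{B_0b}{h\lambda}\le1 .$$
Then (2.1) holds with $s=\gamma a/A=B_0ab$ and
$$\omega_n=\frac{\zeta+r_n}{(1-\alpha^n)\bigl(\zeta+r_n/\sqrt{1-\beta^n}\bigr)}\in\Bigl[\sqrt{1-\beta^n},\ \frac1{1-\alpha^n}\Bigr].$$
Choose $n_0\in\mathbb N$, independently of $\theta$, such that $|\omega_n-1|\le a$ for $n\ge n_0$. Setting 2.1 then holds after shifting time by $n_0$.

Now let $|\theta|\to\infty$. Induction on $n$ shows for every fixed $n\in\mathbb N$ that
$$\frac{p_n}{x_0}\to\frac{1-\alpha^n}a,\qquad\frac{r_n}{|x_0|}\to\sqrt{1-\beta^n},\qquad\frac{x_n}{x_0}\to1.$$
Indeed, the first two limits imply that $x_n-x_{n-1}$ stays bounded. With $t=\sqrt{1-\beta^{n_0+1}}\in(0,1]$ we obtain
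$$W_{n_0}/|x_0|^3\to t-t^3/3>0.$$
Hence $W_{n_0}>2$ for large $|\theta|$. Proposition 2.3 gives $\limsup_n|\Theta_n|\ge A/2\ge\gamma/(C_0b)$. ∎

The locally optimal tuning of [8] is $h=(\kappa\mathcal K)^{-1/2}$ and $\sqrt\alpha=(\sqrt\chi-1)/(\sqrt\chi+1)$. It has $a\le4/\sqrt\chi$ and $h\mathcal K=\sqrt\chi$. By Theorem 4.3, it fails to converge globally on every diagonal quadratic problem with $\sqrt\chi\ge4C_0/(1-\beta)$. In particular, the hypothesis $\mathbb M_n\to0$ in [8, Proposition 4.3] cannot be removed.

### 4.3 Global convergence for large learning rates

**Theorem 4.4** (Global convergence). *There is a universal constant $c_0\in(0,\frac12]$ with the following property. Let $H\in\mathbb R^{d\times d}$ be symmetric and positive definite, and let $\alpha,\beta\in[0,1)$ and $\gamma,\varepsilon>0$ satisfy $\alpha^2\le\beta$ and (1.2). Let $\mu$ be the largest modulus of a root of (4.1) as $\lambda$ ranges over the eigenvalues of $H$. Then*
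$$\varrho\le\mu\le\max\{\sqrt\alpha,\ 1-\gamma\kappa/\varepsilon\}<1.$$

*Proof of Theorem 4.4.* Let $c_0=\frac12L_0^{-5/2}$, $k=\lfloor1+\ln\min\{d,1/a\}\rfloor$, $m=L_0k^3$, and $G=2ahH$. By (1.2), $\sigma=\|G\|\le m^{-5/2}$. The bound on $\mu$ follows from Lemma 4.1.

For $v\ge0$ put
$$f(v)=\frac1{2(1+\sqrt v)},\qquad f_n(v)=\frac{f(v/(1-\beta^n))}{1-\alpha^n}.$$
Then $f_n/f\to1$ uniformly on $[0,\infty)$. Fix $\theta\in\mathbb R^d$ and set
$$g_n=H\Theta_n/\varepsilon,\qquad p_n=\mathbf m_n/(a\varepsilon),\qquad v_n=\mathbb M_n/\varepsilon^2,\qquad D_n=f_n(v_n).$$
These sequences satisfy (3.1) and $v_{n+1}=\beta v_n+bg_n^2$, and $D_n\le1$ for large $n$. We define $u_n$, $V_n$, and $P_n$ as in Setting 3.1 and first prove that
$$\sup_n\|g_n\|<\infty\qquad\text{and}\qquad\sum_{n=1}^\infty P_n<\infty.\tag{4.3}$$

*Step 1: The case $am>1/100$.* Here $\sigma<1/(100m)<a$, and the usual energy argument (cf. [1]) applies. The inequalities $v_n\ge\beta v_{n-1}$ and $\alpha^2\le\beta$ give $\alpha^2D_n\le(\alpha+o(1))D_{n-1}$. Hence, for large $n$,
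$$V_n-V_{n-1}=-2\langle u_n,p_n-\alpha p_{n-1}\rangle+\langle u_n,Gu_n\rangle\le-(1-\sigma)P_n+(\alpha+o(1))P_{n-1}.$$
Since $\alpha<1-\sigma$, summation proves (4.3).

*Step 2: The case $am\le1/100$.* Now $\beta>0$. Put
$$z_n=v_{n+1}/\beta=v_n+bg_n^2/\beta,\qquad\delta_n=f_n(v_n)-f_n(z_n).$$
Then (A1) holds for large $n$.

To check (A2), note that $\tau_n=D_{n+1}-f_n(z_n)$ and $f_n(z_n)\le D_n$. Moreover,
$$1-o(1)\le\frac{D_{n+1}}{f_n(z_n)}=\frac{f_{n+1}(\beta z_n)}{f_n(z_n)}\le\beta^{-1/2}+o(1)\le1+\tfrac54a+o(1).$$
So (A2) holds for large $n$.

Condition (A3) is trivial in components where $g_i=0$ or $g_l=0$. In a component with $g_n\ne0$, direct computation gives
$$\frac{\delta_n}{g_n^2}=\frac{(1+o(1))\,b}{2\beta(\sqrt{v_n}+\sqrt{z_n})(1+\sqrt{v_n})(1+\sqrt{z_n})},$$
where $o(1)$ is uniform in $v_n$ and $z_n$. For $i\le l\le i+m$ we have $v_l\ge\beta^mv_i$ and $z_l\ge\beta^mz_i$. Therefore, as $i\to\infty$,
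$$\frac{\delta_l}{g_l^2}\le(1+o(1))\,\beta^{-3m/2}\,\frac{\delta_i}{g_i^2}.$$
Since $\beta^{-3m/2}\le\alpha^{-3m}\le(1-3am)^{-1}<11/10$, (A3) holds for large $i$.

Thus Setting 3.1 holds after a shift of time, and Proposition 3.7 proves (4.3).

*Step 3: Convergence.* By (4.3), $v_n$ is bounded, so $D_n$ is bounded away from zero. Hence $p_n\to0$ and $g_n=p_{n+1}-\alpha p_n\to0$. It follows that $(\Theta_n,\mathbf m_n,\mathbb M_n)\to0$ for every $\theta$.

*Step 4: The rate.* We combine the local argument of [8, Proposition 4.9] with compactness. The vector $X_n=(\Theta_n,\mathbf m_n)$ satisfies $X_n=A(\Gamma_n)X_{n-1}$ for a continuous matrix-valued function $A$. Diagonalizing $H$ shows that $A(h,\dots,h)$ has spectral radius $\mu$.

Fix $\rho\in(\mu,1)$. There are a norm $\|\cdot\|_*$, an index $n_0$, and $\eta>0$ such that $n\ge n_0$ and $\|\mathbb M_n\|<\eta$ imply $\|A(\Gamma_n)\|_*\le\rho$. Choose $\eta'>0$ such that $\|X_n\|_*<\eta'$ implies $\|(H\Theta_n)^2\|<\eta$. For $n\ge n_0$ let
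$$U_n=\{\theta\in\mathbb R^d:\ \|X_n\|_*<\eta',\ \|\mathbb M_n\|<\eta\}.$$
If $\theta\in U_n$, then $\|\mathbb M_{n+1}\|<\eta$ and $\|X_{n+1}\|_*\le\rho\|X_n\|_*$. So the open sets $U_n$ increase with $n$. By Step 3 they cover $\mathbb R^d$, and hence every closed ball lies in one of them. This gives $\varrho\le\rho$, and we let $\rho\downarrow\mu$. ∎

### 4.4 The best global rate

**Corollary 4.5** (Lower bound). *There is a universal constant $C$ such that, for every positive definite diagonal $H$ and all $\alpha,\beta\in[0,1)$ and $\gamma,\varepsilon>0$,*
$$\varrho\ge1-\frac C{\sqrt\chi+(1-\beta)\chi}.$$

*Proof of Corollary 4.5.* We may assume that $\varrho<1$ and, by taking $C\ge11$, that $\chi\ge8$. The components of Adam evolve independently, so $\varrho$ is at least the rate of each of the scalar problems with $\lambda=\kappa$ and $\lambda=\mathcal K$.

Lemma 4.2(i) gives $ah\mathcal K<8$, and thus $ah\kappa<8/\chi\le1$. Lemma 4.2(ii) then shows that
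$$1-\varrho\le\min\{a,4h\kappa\}\le\sqrt{4ah\kappa}\le\sqrt{32/\chi}.\tag{4.4}$$
By Theorem 4.3 with $\lambda=\mathcal K$, we have $a>b/C_0$ or $h\mathcal K<C_0b$. In the first case $h\mathcal K<8/a<8C_0/b$. In the second case $h\mathcal K<8C_0/b$ holds because $b\le1$. Hence
$$1-\varrho\le4h\kappa\le\frac{32C_0}{b\chi}.\tag{4.5}$$
Combining (4.4) and (4.5) gives $(1-\varrho)(\sqrt\chi+b\chi)\le\sqrt{32}+32C_0$. ∎

**Corollary 4.6** (Upper bound). *Let $H$ be symmetric and positive definite, $\beta\in[0,1)$, and $\varepsilon>0$. Put $\ell=1$ if $H$ is diagonal and $\ell=1+\ln\min\{d,\chi,(1-\beta)^{-1}\}$ otherwise. Then the tuning*
$$1-\alpha=\max\{1-\beta,\ \chi^{-1/2}\},\qquad\gamma=\frac{c_0\,\varepsilon}{\ell^8(1-\alpha)\mathcal K}$$
*satisfies*
$$\varrho\le1-\frac{c_0}{\ell^8\bigl(\sqrt\chi+(1-\beta)\chi\bigr)}.$$

*Proof of Corollary 4.6.* We have $\alpha^2\le\alpha\le\beta$ and $1/a\le\min\{\chi,1/b\}$. So Theorem 4.4 applies to $H$, or to each component separately if $H$ is diagonal. It gives
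$$1-\varrho\ge\min\Bigl\{\frac a2,\ \frac{c_0}{\ell^8a\chi}\Bigr\}.$$
Since $a^2\chi\ge1$ and $c_0\le1/2$, the minimum equals its second entry. Finally, $a\chi\le\sqrt\chi+b\chi$. ∎

**Remark 4.7.** Corollary 4.5 also holds whenever $\kappa$ and $\mathcal K$ have eigenvectors with entries in $\{-1,0,1\}$, since Adam reduces to the scalar recursion on the line spanned by such a vector. We do not know whether it holds for every individual non-diagonal $H$.

In the lower bound, the uniformity over balls in Definition 1.1 is used only in Lemma 4.2(i), to exclude learning rates for which the minimizer is unstable. All other obstructions are realized by single trajectories.
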